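\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Mult}{Mult}
\DeclareMathOperator{\re}{Re}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Discrete total variation under a positive multinomial law:\\
a short proof of the variance formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

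\maketitle

\begin{abstract}
We give a short proof of the theorem of Bani\'c and Elezovi\'c on the statistic
$d_{\mathbf p}=\sum_{j=1}^{n-1}|X_{j+1}-X_j-N(p_{j+1}-p_j)|$, $X\sim\Mult(N;\mathbf p)$: for fixed $n$ and fixed
$\mathbf p$ with positive entries, $\Var(d_{\mathbf p})=Nv(\mathbf p)+O(1)$, where $v(\mathbf p)$ is an explicit Gaussian
variance. Each absolute value is written as a Laplace integral along the lines $\re z=\pm1$, on which its kernel is
bounded and integrable. The remainder is then estimated by Schwarz's lemma at low frequencies and by an inequality
involving two bins at high frequencies. The proof needs no local limit theorem, Edgeworth expansion or Poisson
summation, and it treats all $n\ge2$ at once. Under the same hypotheses it gives the rate $O(N^{-1})$ for every moment
of $d_{\mathbf p}/\sqrt N$. In a separate section, for $n\ge3$, we determine the oscillating part of the variance
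remainder up to $O(N^{-1})$.
\end{abstract}

\section{Introduction}

This paper reproves the asymptotic formula for the \emph{variance} of the centered discrete total variation
\[
	d_{\mathbf p}=\sum_{j=1}^{n-1}|D_j-N\delta_j|,\qquad D_j=X_{j+1}-X_j,\quad \delta_j=p_{j+1}-p_j,
\]
of a histogram $X\sim\Mult(N;\mathbf p)$ with $n$ bins. The formula is due to Bani\'c and
Elezovi\'c~\cite[Theorem~3.3 and Corollary~6.4]{p4}, who had earlier treated the variance under the uniform
law~\cite{p2} and the mean under a general law~\cite{p3}. Its leading term follows from the central limit theorem.
The difficulty is to show that the error is bounded, although the counts live on a lattice and the absolute value is
not smooth.

\medskip\noindent\textbf{Main result.} Let $n\ge2$ and let every entry of $\mathbf p$ be at least $p_*>0$. Write
$\sigma_j^2$ for the variance of $D_j$, $\rho_{j,k}$ for the correlation of $D_j$ and $D_k$, and
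$\Phi(\rho)=\sqrt{1-\rho^2}+\rho\arcsin\rho-1$. Then
\[
	\Var(d_{\mathbf p})=\Bigl(1-\frac2\pi\Bigr)\sum_{j=1}^{n-1}\sigma_j^2
	+\frac4\pi\sum_{1\le j<k\le n-1}\sigma_j\sigma_k\,\Phi(\rho_{j,k})+O(1),
\]
with a constant depending only on $n$ and $p_*$ (Theorem~\ref{thm:main}).

\medskip
The proof in~\cite{p4} approximates the joint law of two edges by a weighted local Edgeworth expansion with four
correction terms. It then applies Poisson summation in the plane and estimates three families of Fourier modes. The
means are imported from~\cite[Lemma~4.1]{p3}, and the cases $n=3,4$ need a further argument on cosets of sublattices.
For the uniform law, \cite{p2} uses characteristic functions and pairs them with kernels that are singular on the
coordinate axes, which requires bounds on derivatives of the Edgeworth remainder.

We also work with transforms, but along lines that miss the singularity. On $\re z=\pm1$ the kernel $z^{-2}$ of the
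absolute value is integrable, so at low frequencies a uniform bound on the difference of two moment generating
functions is enough. That difference is an even analytic function of $N^{-1/2}$, and Schwarz's lemma bounds it by
$C/N$. At high frequencies we integrate in one variable only and use the two bins of the corresponding edge. Neither
step depends on the lattice spanned by the edges or on their covariance matrix being nonsingular. One estimate
therefore covers the means, the adjacent pairs, the disjoint pairs and the small values of $n$. It covers products of
any number of edges as well. This proves the $O(N^{-1})$ convergence of the skewness and the excess kurtosis
(Corollary~\ref{cor:moments}), which for $n\ge3$ is reported in~\cite[\S5]{limitlaw} as a numerical observation.

The ingredients are classical. The line integral is Laplace inversion; it was developed as a formula for moments by
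Pinelis~\cite{pinelis}, see also Hansen and Tong~\cite{hansen_tong}. The division into low and high frequencies is the
usual one in the Fourier approach to the central limit theorem (Esseen~\cite{esseen}). In one dimension, rates for
absolute moments go back to von Bahr~\cite{vonbahr} and, for lattice laws, Hall~\cite{hall}. The cancellation of the
order $N^{-1/2}$ by evenness is used in~\cite{p2,p3,p4} and, for smooth test functions, by Gaunt~\cite{gaunt}. Our
contribution is the combination that makes the local expansion and the lattice analysis unnecessary.

\S\ref{sec:basics} sets up the notation and two identities, and \S\ref{sec:variance} proves the main result.
\S\ref{sec:oscillation}, which is not needed for that proof, computes for $n\ge3$ the lattice oscillation of the
remainder described in~\cite{p4}.

\section{Edge variables and absolute values: basics}
\label{sec:basics}

This section writes the edges as sums of independent increments and records the two classical identities used below.
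Their short proofs are included.

\subsection{Edge variables and their covariances}

Bins are denoted by $a,b$ and edges by $j,k$. Let $I$ be the bin of one trial, so that $\Pr(I=a)=p_a\ge p_*>0$, and put
\[
	\zeta_j(a):=\mathbf 1\{a=j+1\}-\mathbf 1\{a=j\},\qquad \xi_j:=\zeta_j(I)-\delta_j .
\]
Then $\E\xi_j=0$, $|\xi_j|\le2$, and
\[
	\E\xi_j\xi_k=-\delta_j\delta_k+
	\begin{cases}
		p_j+p_{j+1},&k=j,\\
		-p_{j+1},&k=j+1,\\
		0,&k\ge j+2.
	\end{cases}
\]
The vector $(D_j-N\delta_j)_j$ is a sum of $N$ independent copies of $(\xi_j)_j$. With $\tau_j:=(\E\xi_j^2)^{1/2}\in(0,1]$
we therefore have $\sigma_j=\sqrt N\tau_j$ and $\rho_{j,k}=\E\xi_j\xi_k/(\tau_j\tau_k)$. Set
\[
	S_j:=\frac{D_j-N\delta_j}{\sqrt N},\qquad W:=\sum_{j=1}^{n-1}|Y_j|,\qquad v(\mathbf p):=\Var(W),
\]
where $(Y_j)_j$ is a centered Gaussian vector with the same covariances as $(\xi_j)_j$.

\subsection{The absolute value as a Laplace integral}

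Let $L:=\{\pm1+it:t\in\R\}$. The symbol $\int_L\cdots\,dt$ denotes the sum of the integrals over the two lines, each with
respect to Lebesgue measure in $t$. This measure is invariant under $z\mapsto-z$, and
\begin{equation}\label{eq:mass}
	\frac1{2\pi}\int_L\frac{dt}{|z|^2}=1 .
\end{equation}

\begin{lemma}[Laplace inversion]\label{lem:laplace}
	For every real $x$,
	\[
		|x|=\frac1{2\pi}\int_L\frac{e^{zx}}{z^2}\,dt .
	\]
\end{lemma}

\begin{proof}
	The continuous integrable function $\max(x,0)e^{-x}$ has the integrable Fourier transform $(1+it)^{-2}$. By Fourier
	inversion the line $\re z=1$ contributes $\max(x,0)$. The substitution $z\mapsto-z$ shows that the other line
	contributes $\max(-x,0)$.
\end{proof}

\subsection{The Gaussian covariance}

\begin{lemma}[Nabeya~\cite{nabeya}]\label{lem:nabeya}
	For all $j,k$ one has $\Cov(|Y_j|,|Y_k|)=\frac2\pi\tau_j\tau_k\Phi(\rho_{j,k})$. In particular,
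	$\Var|Y_j|=(1-\frac2\pi)\tau_j^2$.
\end{lemma}

\begin{proof}
	Write $\rho=\rho_{j,k}=\cos\psi$ with $0\le\psi\le\pi$. The pair $(Y_j/\tau_j,Y_k/\tau_k)$ has the law of
	$(T\sin\Theta,T\sin(\Theta-\psi))$, where $(T,\Theta)$ are the polar coordinates of a standard normal vector in the
	plane. The product of the two coordinates has mean $\rho$ and is negative when $\Theta\in(0,\psi)$ modulo $\pi$.
	Since $\E T^2=2$,
	\begin{align*}
		\frac{\E|Y_jY_k|}{\tau_j\tau_k}
		&=\rho+\frac4\pi\int_0^\psi\sin x\,\sin(\psi-x)\,dx\\
		&=\rho+\frac2\pi(\sin\psi-\psi\cos\psi)=\frac2\pi\bigl(\Phi(\rho)+1\bigr).
	\end{align*}
	Now subtract the product of the means, using $\E|Y_j|=\sqrt{2/\pi}\,\tau_j$.
\end{proof}

\section{The variance formula for $d_{\mathbf p}$}
\label{sec:variance}

This section states the theorem, reduces it to one estimate for products of absolute edges, and proves that estimate.

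\subsection{Main theorem}

\begin{theorem}[Variance with a bounded remainder]\label{thm:main}
	Let $n\ge2$ and $p_a\ge p_*>0$ for all $a$. Then, for every $N\ge1$,
	\begin{equation}\label{eq:main}
		\Var(d_{\mathbf p})=\Bigl(1-\frac2\pi\Bigr)\sum_{j=1}^{n-1}\sigma_j^2
		+\frac4\pi\sum_{1\le j<k\le n-1}\sigma_j\sigma_k\,\Phi(\rho_{j,k})+R_N,
	\end{equation}
	where $|R_N|$ is bounded by a constant depending only on $n$ and $p_*$. The two explicit terms add up to
	$Nv(\mathbf p)$.
\end{theorem}

The theorem will follow from the cases $m=1,2$ of the next proposition.

\begin{proposition}[Products of absolute edges]\label{prop:product}
	Under the same hypotheses, let $m\ge1$ and let $j_1,\dots,j_m$ be edges, not necessarily distinct. Then, for every
	$N\ge1$,
	\[
		\Bigl|\,\E\prod_{r=1}^m|S_{j_r}|-\E\prod_{r=1}^m|Y_{j_r}|\,\Bigr|\le\frac CN,
	\]
	where $C$ depends only on $m$ and $p_*$.
\end{proposition}

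\subsection{Proof of the product estimate}

In this subsection $c$ and $C$ are positive constants that depend only on $m$ and $p_*$ and may change from line to
line. Put $\eps:=N^{-1/2}$. For $z\in L^m$, with $z_r=\pm1+it_r$ and $\|z\|:=\max_r|z_r|$, consider the centered complex
random variable
\[
	A:=\sum_{r=1}^mz_r\xi_{j_r}=U+iV .
\]
It is a function of the bin $I$, and we write $A_a,U_a,V_a$ for the values on bin $a$. With $h:=\max_a|A_a|$,
\begin{equation}\label{eq:sizes}
	|U|\le2m,\qquad h\le2m\|z\|,\qquad \E|A|^2\ge p_*h^2 .
\end{equation}
The moment generating functions of $(S_{j_r})_r$ and $(Y_{j_r})_r$ are
\[
	M_N(z)=\bigl(\E e^{\eps A}\bigr)^N,\qquad G(z)=\exp\bigl(\tfrac12\E A^2\bigr).
\]
Apply Lemma~\ref{lem:laplace} to each factor and take expectations:
\begin{equation}\label{eq:rep}
	\E\prod_{r=1}^m|S_{j_r}|=\frac1{(2\pi)^m}\int_{L^m}\frac{M_N(z)}{z_1^2\cdots z_m^2}\,dt .
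\end{equation}
The same holds with $Y$ and $G$ in place of $S$ and $M_N$. Fubini's theorem applies by \eqref{eq:mass}, because
$\exp\sum_r|S_{j_r}|$ and $\exp\sum_r|Y_{j_r}|$ have finite means. The integral \eqref{eq:rep} is unchanged when $M_N(z)$
is replaced by $M_N(-z)$. Hence, with
\[
	\Delta(z):=\tfrac12\bigl(M_N(z)+M_N(-z)\bigr)-G(z),
\]
it suffices to prove
\begin{equation}\label{eq:goal}
	\int_{L^m}\frac{|\Delta(z)|}{|z_1|^2\cdots|z_m|^2}\,dt\le\frac CN .
\end{equation}
We use two bounds on $\Delta$.

\begin{claim}[Low frequencies]\label{cl:low}
	If $\|z\|\le\sqrt N/(4m)$, then $|\Delta(z)|\le C/N$.
\end{claim}

\begin{proof}
	We may assume $h>0$, since otherwise $\Delta(z)=0$. For complex $w$ with $|w|\le1/(2h)$ put
	\[
		y:=\E e^{wA}-1,\qquad q:=|w|^2\E|A|^2\le\tfrac14 .
	\]
	Since $\E A=0$ and $|e^x-1-x-x^2/2|\le|x|^2/10$ for $|x|\le\frac12$,
	\[
		\bigl|y-\tfrac12w^2\E A^2\bigr|\le\frac q{10},\qquad |y|\le\frac{3q}5\le\frac3{20},\qquad
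		|\log(1+y)-y|\le|y|^2\le\frac q{10},
	\]
	with the principal logarithm. Therefore
	\[
		F(w):=\exp\bigl(w^{-2}\log\E e^{wA}\bigr)
	\]
	is holomorphic on the disc $|w|\le1/(2h)$, and its exponent differs from $\frac12\E A^2$ by at most $\frac14\E|A|^2$.
	The singularity at $0$ is removable, with $F(0)=G(z)$. From $\re A^2=2U^2-|A|^2$ and \eqref{eq:sizes} we get
	\begin{equation}\label{eq:F}
		|F(w)|\le\exp\bigl(\E U^2-\tfrac14\E|A|^2\bigr)\le Ce^{-ch^2},\qquad |w|\le\frac1{2h}.
	\end{equation}
	The function $\frac12(F(w)+F(-w))-F(0)$ vanishes to second order at $0$. Schwarz's lemma, that is, the maximum
	principle for its quotient by $w^2$, gives
	\[
		\bigl|\tfrac12\bigl(F(w)+F(-w)\bigr)-F(0)\bigr|\le Ch^2e^{-ch^2}|w|^2\le C|w|^2 .
	\]
	By the hypothesis and \eqref{eq:sizes}, the point $w=\eps$ lies in the disc. Since $F(\pm\eps)=M_N(\pm z)$, the left
	side at that point is $|\Delta(z)|$.
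\end{proof}

\begin{claim}[Two-bin bound]\label{cl:twobin}
	For every $z\in L^m$ and every $r$,
	\[
		|\Delta(z)|\le C\exp\bigl(-cN\sin^2(\theta+\eps t_r)\bigr),
	\]
	where $\theta$ is real and does not depend on $z_r$.
\end{claim}

\begin{proof}
	Let $j=j_r$ and $\alpha:=\eps(V_{j+1}-V_j)/2$. The value of $\xi_j$ on bin $j+1$ exceeds its value on bin $j$ by $2$.
	So $\alpha=\theta+\eps t_r$, where $\theta$ collects the terms with the other coordinates. Expanding the square gives
	\begin{align*}
		\bigl|\E e^{\eps A}\bigr|^2
		&=\bigl(\E e^{\eps U}\bigr)^2-4\sum_{a<b}p_ap_b\,e^{\eps(U_a+U_b)}\sin^2\frac{\eps(V_b-V_a)}2\\
		&\le1+C\eps^2-c\sin^2\alpha .
	\end{align*}
	Here we kept only the term $(a,b)=(j,j+1)$ and used $\E U=0$ and $|U|\le2m$. Raising to the power $N/2$ and using
	$1+x\le e^x$, we obtain $|M_N(z)|\le C\exp(-cN\sin^2\alpha)$. The same bound holds for $M_N(-z)$, since $\alpha$ only
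	changes sign. It also holds for $|G(z)|=\exp(\frac12\E U^2-\frac12\E V^2)$, because
	\[
		\E V^2\ge p_*(V_j^2+V_{j+1}^2)\ge2p_*N\alpha^2\ge2p_*N\sin^2\alpha .\qedhere
	\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
	By Claim~\ref{cl:low} and \eqref{eq:mass}, the region $\|z\|\le\sqrt N/(4m)$ contributes at most $C/N$ to
	\eqref{eq:goal}. Its complement is covered by the $m$ regions $|z_r|>\sqrt N/(4m)$. On the $r$th of these,
	$|z_r|^2\ge c(N+t_r^2)$. Fix the other coordinates, apply Claim~\ref{cl:twobin} and substitute $t_r=\sqrt N\,x$:
	\begin{align*}
		\int_{|z_r|>\sqrt N/(4m)}\frac{|\Delta(z)|}{|z_r|^2}\,dt_r
		&\le\frac C{\sqrt N}\int_\R\frac{e^{-cN\sin^2(\theta+x)}}{1+x^2}\,dx\\
		&\le\frac C{\sqrt N}\int_{-\pi/2}^{\pi/2}e^{-cN\sin^2x}\,dx\le\frac CN .
	\end{align*}
	The second inequality holds because the numerator has period $\pi$ and $\sum_{\ell\in\Z}(1+(x+\ell\pi)^2)^{-1}$ is
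	bounded in $x$. The third follows from $|\sin x|\ge2|x|/\pi$ on $[-\pi/2,\pi/2]$. The bound does not depend on
	$\theta$, so integration over the other coordinates with \eqref{eq:mass} proves \eqref{eq:goal}.
\end{proof}

\subsection{The variance and the higher moments}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	Proposition~\ref{prop:product} with $m=1$ and $m=2$ gives
	\[
		\Cov(|S_j|,|S_k|)=\Cov(|Y_j|,|Y_k|)+O(N^{-1})
	\]
	for all $j,k$, with a constant depending only on $p_*$. Since $d_{\mathbf p}=\sqrt N\sum_j|S_j|$, summation over $j$
	and $k$ yields $\Var(d_{\mathbf p})=Nv(\mathbf p)+O(1)$. By Lemma~\ref{lem:nabeya}, $Nv(\mathbf p)$ is the explicit part
	of \eqref{eq:main}.
\end{proof}

\begin{corollary}[Rate for all moments]\label{cor:moments}
	Fix $n\ge2$ and $\mathbf p$ with positive entries. For every fixed integer $m\ge1$, as $N\to\infty$,
	\[
		\E\bigl(d_{\mathbf p}/\sqrt N\bigr)^m=\E W^m+O(N^{-1}).
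	\]
	The skewness and the excess kurtosis of $d_{\mathbf p}$ differ from those of $W$ by $O(N^{-1})$.
\end{corollary}

\begin{proof}
	Expand the $m$th power and apply Proposition~\ref{prop:product} to each term. Skewness and excess kurtosis are smooth
	functions of the first four moments wherever the variance is positive, and $W$ is not constant.
\end{proof}

\section{Lattice oscillation of the remainder ($n\ge3$)}
\label{sec:oscillation}

The proof of the main theorem is complete. This section addresses two further observations of~\cite{p4}: the remainder
oscillates with the fractional parts $\{N\delta_j\}$, and the additional oscillations at $n=3,4$ enter only at order
$N^{-1}$. Both follow from \eqref{eq:rep} and \eqref{eq:F}, with explicit amplitudes for the first. The grouping of
frequencies in Step~3 below follows~\cite{p4}. We write $B_2(x)=x^2-x+\frac16$ and $\rho_{j,j}=1$.

\begin{proposition}[The oscillating term]\label{prop:osc}
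	Fix $n\ge3$ and $\mathbf p$ with positive entries. There is a constant $\gamma(\mathbf p)$ such that, as $N\to\infty$,
	\begin{equation}\label{eq:osc}
		R_N=\gamma(\mathbf p)+\frac2\pi\sum_{j,k=1}^{n-1}\frac{\tau_k}{\tau_j}
		\Bigl(1-\sqrt{1-\rho_{j,k}^2}\Bigr)B_2(\{N\delta_j\})+O(N^{-1}).
	\end{equation}
\end{proposition}

\begin{proof}
	Constants may now depend on $\mathbf p$, and $N$ is large. Take $m=1$, or $m=2$ with $j_1<j_2$, and put
	$\zeta=(\zeta_{j_r})_r$ and $\xi=(\xi_{j_r})_r$. With $e_r$ the standard basis vectors,
	\begin{equation}\label{eq:zeta}
		\sum_{a=1}^n\zeta(a)=0,\qquad \zeta(j_1)=-e_1,\qquad \zeta(j_m+1)=e_m .
	\end{equation}
	Thus $z\cdot\zeta(a)$ is independent of $a$ only for $z=0$. The linear map $z\mapsto A$ is therefore injective on
	$\mathbb C^m$, and $h\ge c\|z\|$.

	\emph{Step 1 (periods).} Let $\Lambda$ be the group of $\omega\in\R^m$ for which $e^{i\omega\cdot\zeta(a)}$ has a value
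	$\lambda$ independent of $a$. By \eqref{eq:zeta}, $\lambda^n=1$ and $e^{-i\omega_1}=\lambda=e^{i\omega_m}$. Hence
	\[
		2\pi\Z^m\subseteq\Lambda\subseteq(2\pi/n)\Z^m .
	\]
	If $\omega\in\Lambda$ has only one nonzero coordinate, then $\omega\cdot\zeta(a)=0$ for some $a$, because $n\ge3$. In
	that case $\lambda=1$ and $\omega\in2\pi\Z^m$. For every $\omega\in\Lambda$ the number
	$\chi(\omega):=e^{i\omega\cdot\xi}$ is nonrandom, and $M_N(z+i\omega/\eps)=\chi(\omega)^NM_N(z)$.

	Let $Q:=\{z\in L^m:\eps\|t\|\le1/(8n)\}$. The sets $Q+i\omega/\eps$, $\omega\in\Lambda$, are disjoint. The function
	$\omega\mapsto|\E e^{i\omega\cdot\xi}|$ is continuous and periodic, and equals $1$ only on $\Lambda$. Outside these
	sets, compactness therefore gives $|\E e^{\eps A}|\le|\E e^{i\eps t\cdot\xi}|+C\eps\le1-c$. So \eqref{eq:rep} becomes
	\begin{gather*}
		\E\prod_r|S_{j_r}|=\sum_{\omega\in\Lambda}\chi(\omega)^NJ_\omega+O(e^{-cN}),\\
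		J_\omega:=\frac1{(2\pi)^m}\int_QM_N(z)\prod_r(z_r+i\omega_r/\eps)^{-2}\,dt .
	\end{gather*}

	\emph{Step 2 (expansion on $Q$).} Let $\sum_\nu f_\nu(z)w^\nu$ be the Taylor series of the function $F$ from
	Claim~\ref{cl:low}. Then $f_0=G$ and $f_\nu(-z)=(-1)^\nu f_\nu(z)$. The proof of \eqref{eq:F} did not use the
	restriction on $\|z\|$, so Cauchy's inequalities give $|f_\nu(z)|\le C(2h)^\nu e^{-ch^2}$ on all of $L^m$. On $Q$ we
	have $2h\eps\le8\eps+1/n\le\frac12$, and hence
	\[
		M_N(z)=\sum_{\nu=0}^3f_\nu(z)\eps^\nu+O\bigl(\eps^4e^{-c\|z\|^2}\bigr).
	\]
	Also, uniformly for $z\in Q$ and $\omega\in\Lambda$ with $\omega_r\ne0$,
	\[
		(z_r+i\omega_r/\eps)^{-2}=-\frac{\eps^2}{\omega_r^2}\Bigl(1+\frac{2i\eps z_r}{\omega_r}+O(\eps^2|z_r|^2)\Bigr).
	\]
	Insert these expansions in $J_\omega$. Terms that are odd in $z$ integrate to zero, since $Q=-Q$. In the other
	explicit terms, Gaussian decay lets us replace $Q$ by $L^m$ with an exponentially small error.

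	\emph{Step 3 (summation).} For $\omega=0$ we get
	\[
		J_0=\E\prod_r|Y_{j_r}|+\text{const}\cdot\eps^2+O(\eps^4).
	\]
	If $\omega$ has two nonzero coordinates, then $J_\omega=O(\eps^4\omega_1^{-2}\omega_2^{-2})$, and these terms sum to
	$O(\eps^4)$. The remaining points are $\omega=2\pi\ell e_r$ with $\ell\in\Z\setminus\{0\}$. For them, with $j=j_r$, we
	have $\chi(\omega)=e^{-2\pi i\ell\delta_j}$ and, uniformly in $\ell$,
	\[
		J_\omega=-\frac{2g\eps^2+O(\eps^4)}{(2\pi\ell)^2},\qquad
		2g:=\frac1{(2\pi)^m}\int_{L^m}G(z)\prod_{s\ne r}z_s^{-2}\,dt .
	\]
	The integral of $e^{\tau_j^2z^2/2}$ in $t$ along any vertical line is $\sqrt{2\pi}/\tau_j$. For $m=1$ this gives
	$g=1/(\sqrt{2\pi}\,\tau_j)$. For $m=2$, let $k=j_s$ be the other edge and $\rho=\rho_{j,k}$, so that
	\[
		\E A^2=(\tau_jz_r+\rho\tau_kz_s)^2+(1-\rho^2)\tau_k^2z_s^2 .
	\]
	Integration in $z_r$ gives the same factor as for $m=1$. By Lemma~\ref{lem:laplace}, integration in $z_s$ then gives
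	the mean absolute value of a centered normal variable of variance $(1-\rho^2)\tau_k^2$. Thus
	$g=\tau_k\sqrt{1-\rho^2}/(\pi\tau_j)$.

	Put $\beta_j:=B_2(\{N\delta_j\})$. The Fourier series
	$B_2(\{x\})=2\sum_{\ell\ne0}e^{-2\pi i\ell x}/(2\pi\ell)^2$ now yields
	\begin{align}
		\E|S_j|&=\sqrt{\frac2\pi}\,\tau_j+\frac{\gamma_j}N-\frac{\beta_j}{\sqrt{2\pi}\,\tau_jN}+O(N^{-2}),\label{eq:one}\\
		\E|S_jS_k|&=\E|Y_jY_k|+\frac{\gamma_{j,k}}N\notag\\
		&\qquad-\frac{\sqrt{1-\rho_{j,k}^2}}{\pi N}
		\Bigl(\frac{\tau_k}{\tau_j}\beta_j+\frac{\tau_j}{\tau_k}\beta_k\Bigr)+O(N^{-2}),\label{eq:two}
	\end{align}
	with $\gamma_j,\gamma_{j,k}$ independent of $N$. Formula \eqref{eq:two} also holds for $j=k$, with $\gamma_{j,j}=0$,
	because $\E S_j^2=\E Y_j^2$. Subtracting the products of the means, multiplying by $N$ and summing over $j,k$ gives
	\eqref{eq:osc}.
\end{proof}

\begin{remark}[Small numbers of bins]
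	A point of $\Lambda\setminus2\pi\Z^m$ has $\lambda\ne1$. This requires two edges that together touch every bin, so
	$n=3$ or $n=4$. By Step~1 such a point has two nonzero coordinates, and by Step~3 these points contribute $O(N^{-1})$
	to the variance. They are the coset oscillations of~\cite[\S6]{p4}.
\end{remark}

\begin{remark}[Comparison with known values]
	The oscillating term of \eqref{eq:one} is the one in~\cite[Lemma~4.1]{p3}. For adjacent edges under the uniform law,
	the lattice term of \eqref{eq:two} is $-\sqrt3/(6\pi N)$, in agreement with~\cite[Theorem~5.3]{p2}. For
	$\mathbf p=(1,3,2,1,3,2)/12$ the coefficients of the $\beta_j$ in \eqref{eq:osc} add up to about $4.11$, and each
	$\beta_j$ is smaller by $\frac29$ for $N\equiv4,8\pmod{12}$ than for $12\mid N$. The resulting difference $0.91$
	matches the remainders $-1.05$ and $-0.14$ reported in~\cite[\S3]{p4}.
\end{remark}

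\section{Conclusion}

For a fixed number of bins with positive probabilities, the bounded remainder in the variance formula follows from one
integral identity and two bounds on a moment generating function. Evenness gives the factor $N^{-1}$ at low
frequencies, and the two bins of a single edge give it at high frequencies. The same bounds control every higher
moment. The joint lattice of the edges enters only when the oscillation of the remainder is to be computed.

\end{document}
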